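# Accuracy Limit of Message Passing in the Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood gradient of a restricted Boltzmann machine contains the correlations between hidden and visible nodes, which Huang and Toyoizumi estimated by message passing in quadratic time. We determine how far this estimate can be improved in their ensemble, which has independent centered Gaussian weights and fields. We work in the limit of two large layers of comparable size, in the whole region where the stability parameter $\lambda$ of the iteration is below one. Every algorithm with quadratic time and subquadratic working memory has relative mean-square error at least $\lambda$ on the connected correlations. So does every distributed algorithm that broadcasts subquadratically many bits. The messages of Huang and Toyoizumi attain this bound with the Thouless–Anderson–Palmer read-out, but not with their original read-out. A bounded number of matrix multiplications reaches any fixed accuracy.

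---

The restricted Boltzmann machine (RBM) is a two-layer generative network and a standard component of deep architectures [1]. Each step of its training needs the equilibrium correlations between all hidden and visible nodes, which are commonly estimated by Gibbs sampling [2]. Huang and Toyoizumi [3] computed them instead from the Bethe approximation, at a cost $O(N^2)$ for layers of size $O(N)$. Gabrié, Tramel and Krzakala [4] used the Thouless–Anderson–Palmer (TAP) expansion for the same purpose. Reference [3] also measured a stability parameter $\lambda$ of the iteration, and found numerically that both $\lambda$ and the error grow with the weight strength.

However, these works leave open whether another algorithm of the same cost could be more accurate. Linear response [5] goes beyond nearest neighbors, but it inverts a matrix. In the Sherrington–Kirkpatrick (SK) model, the high-temperature correlations are described by self-avoiding paths or by the inverse TAP Hessian [6,7], which gives no lower bound on their cost. The classical time–space bounds for matrix problems [8,9] concern exact outputs. The optimality theorem for message passing in Ref. [10] concerns signal estimation by a bounded number of first-order iterations.

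Here, we show that in the random ensemble of Ref. [3], with $\lambda<1$, the stability parameter is itself the smallest relative mean-square error attainable in quadratic time and subquadratic memory. The bound needs no complexity assumption and allows adaptive, nonlinear algorithms. A fraction $\lambda$ of the squared connected correlation is carried by paths of three or more links, and such an algorithm cannot output anything correlated with these paths.

An RBM has visible spins $\sigma\in\{\pm1\}^N$, hidden spins $s\in\{\pm1\}^M$, and energy $E=-s^{\rm T}W\sigma-\phi\cdot\sigma-h\cdot s$. As in Ref. [3], all parameters are independent centered Gaussians, with variance $g/N$ for the weights $w_{ai}$ and $v$ for the fields. We fix $g,v>0$ and let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. Write $Z$ for the partition function, $\langle\cdot\rangle$ for the Gibbs average, and $\mathbb E$ for all other averages. The gradient involves
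$$m_i=\langle\sigma_i\rangle,\qquad \hat m_a=\langle s_a\rangle,\qquad C_{ai}=\langle s_a\sigma_i\rangle=\hat m_am_i+\chi_{ai}.$$
For random $M\times N$ matrices, put
$$(A,A')=\frac1M\,\mathbb E\sum_{a,i}A_{ai}A'_{ai},\qquad \|A\|^2=(A,A),\qquad \mathcal E(A)=\frac{\|A-\chi\|^2}{\|\chi\|^2}.$$
Thus $\mathcal E$ is the relative error on the connected correlations. Euclidean and Frobenius norms are written $|\cdot|$, and $z$ always denotes a standard Gaussian variable or vector.

The message passing equations [Eq. (3) of Ref. [3]] can be written as
$$
\begin{aligned}
G^n_a&=h_a+\sum_iw_{ai}m^n_{i\to a},& u^n_{a\to i}&={\rm artanh}\big[\tanh w_{ai}\,\tanh(G^n_a-w_{ai}m^n_{i\to a})\big],\\
H^{n+1}_i&=\phi_i+\sum_au^n_{a\to i},& m^{n+1}_{i\to a}&=\tanh(H^{n+1}_i-u^n_{a\to i}).
\end{aligned}\tag{1}
$$
They give the node estimates $\mu^n_i=\tanh H^n_i$ and $\hat\mu^n_a=\tanh G^n_a$. The order parameters solve
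$$q=\mathbb E\tanh^2(V^{1/2}z),\quad \hat q=\mathbb E\tanh^2(\hat V^{1/2}z),\quad V=v+\alpha g\hat q,\quad \hat V=v+gq .$$
The solution is unique, because $\mathbb E\tanh^2(V^{1/2}z)$ increases with $V$ while its ratio to $V$ decreases. We start Eq. (1) from $m^0_{i\to a}=\mu_i^0=\sqrt q$, and define
$$\lambda=\alpha g^2r\hat r,\qquad r=\mathbb E\,{\rm sech}^4(V^{1/2}z),\qquad \hat r=\mathbb E\,{\rm sech}^4(\hat V^{1/2}z).\tag{2}$$
This is the growth factor obtained by averaging the stability recursion [Eq. (5) of Ref. [3]] at large $N$.

We consider two kinds of algorithms. Both may use the fields and an independent random seed freely, and their rules are arbitrary measurable functions.

A *sequential* algorithm has $S\ge N\ln N$ bits of working memory and looks up at most $\tau MN$ weights in a read-only table, where $\tau\ge1$. At each step it chooses a weight according to its memory, reads it exactly, updates its memory, and may write some output entries. The output is write-only, and each entry is written once, in any order.

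A *distributed* algorithm broadcasts $B$ bits, which may be any function of the whole instance and the seed. Entry $(a,i)$ is then computed from these bits and from all weights attached to $a$ or $i$.

Each message in Eq. (1) can be recomputed from its own weight and the history of the node sums. With logarithmic precision, $n$ iterations therefore fit both models, with $\tau=O(n)$ and $S,B=O(nN\ln N)$.

**Theorem 1.** *Suppose $\lambda<1$. Then $\|\chi\|^2\to gr\hat r/(1-\lambda)$. Let $A$ be the output of either a sequential algorithm with $\tau^{1+\epsilon}S=o(N^2)$ for some fixed $\epsilon>0$, or a distributed algorithm with $B=o(N^2)$. Then*
$$\liminf_{N\to\infty}\mathcal E(A)\ge\lambda,\qquad \liminf_{N\to\infty}\|A-C\|^2\ge gr\hat r\,\frac{\lambda}{1-\lambda}.\tag{3}$$

This covers quadratic time with $o(N^2)$ bits of memory. It covers $o(N/\ln N)$ rounds of any scheme that broadcasts $O(\ln N)$ bits per node in each round. It also covers estimates built from $o(N)$ sampled configurations and the local weights, even if the samples are exact. At the test point $\alpha=0.5$, $g=0.55$, $v=0.02$ of Ref. [3], the bound is $\lambda\approx0.13$.

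The read-out of Ref. [3], Eq. (6) there, is
$$\hat m^{\rm HT}_a=\mathbb E_z\tanh Y_a,\qquad \chi^{\rm HT}_{ai}=w_{ai}[1-(\mu^n_i)^2]\,\mathbb E_z\,{\rm sech}^2Y_a,$$
where $Y_a=h_a+\sum_iw_{ai}\mu^n_i+z\big(\sum_iw_{ai}^2[1-(\mu^n_i)^2]\big)^{1/2}$.

**Theorem 2.** *Suppose $\lambda<1$. In (a) and (b), let $N\to\infty$ and then $n\to\infty$.*

*(a) The TAP read-out [4], $A_{ai}=w_{ai}[1-(\hat\mu^n_a)^2][1-(\mu^n_i)^2]$, has $\mathcal E(A)\to\lambda$.*

*(b) The limit of $\mathcal E(\chi^{\rm HT})$ is strictly larger than $\lambda$, and $\mathbb E|\hat m^{\rm HT}-\hat m|^2/M$ has a positive limit.*

*(c) For each $\eta>0$, a bounded number of iterations and matrix multiplications achieves $\limsup\mathcal E\le\eta$. For any $1\le b\le N$, so does a sequential algorithm with $\tau=O(N/b)$ and $S=O(bN\ln N)$.*

Thus the error bound $\lambda$ is exact, and the resources needed to go below it are $\tau S=N^{2+o(1)}$.

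We first describe the equilibrium state. Following Bolthausen [11], set $m^0=\sqrt q\,\mathbf 1$, $\hat m^{-1}=0$, and
$$
\begin{aligned}
\hat x^n&=h+Wm^n-g(1-q)\hat m^{n-1},&\hat m^n&=\tanh\hat x^n,\\
x^{n+1}&=\phi+W^{\rm T}\hat m^n-\alpha g(1-\hat q)m^n,& m^{n+1}&=\tanh x^{n+1}.
\end{aligned}\tag{4}
$$
We use the state evolution theorem [12], conditionally on the fields. For fixed $n$, the empirical joint law of the coordinates of $\phi,x^1-\phi,\dots,x^{n+1}-\phi$ converges in probability, with second moments, to a centered Gaussian law. In that law $\phi$ is independent of the rest, and $x^{k+1}-\phi$ and $x^{l+1}-\phi$ have covariance $\lim g\,\hat m^k\cdot\hat m^l/N$. The same holds for $h$ and the vectors $\hat x^k-h$, with covariances $\lim g\,m^k\cdot m^l/N$.

Hence $x^k$ and $\hat x^k$ have limiting variances $V$ and $\hat V$. For $l>k$ we have $m^k\cdot m^l/N\to q_k$ and $\hat m^k\cdot\hat m^l/M\to\hat q_k$, where
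$$q_0=0,\qquad \hat q_k=\hat\Theta(v+gq_k),\qquad q_{k+1}=\Theta(v+\alpha g\hat q_k).$$
Here $\Theta(c)=\mathbb E\tanh X\tanh X'$ for centered Gaussians of variance $V$ and covariance $c$, and $\hat\Theta$ uses $\hat V$. Since $0<\Theta'\le r$ and $0<\hat\Theta'\le\hat r$, the sequences increase strictly to $q$ and $\hat q$, with gaps $O(\lambda^k)$.

For replicas $1,2,\dots$, let $R_{12}=\sigma^1\cdot\sigma^2/N$ and $\hat R_{12}=s^1\cdot s^2/M$.

**Proposition 3.** *Suppose $\lambda<1$.*

*(i) For each $\epsilon>0$ there is $c>0$ such that $\mathbb E\langle\mathbf 1\{|R_{12}-q|+|\hat R_{12}-\hat q|>\epsilon\}\rangle\le e^{-cN}$ for large $N$.*

*(ii) In probability, $|m-m^n|^2/N\to2(q-q_n)$ and $|\hat m-\hat m^n|^2/M\to2(\hat q-\hat q_n)$.*

Related results for the SK model are in Refs. [13–15], and the limiting free energy of bipartite models is treated in Ref. [16]. We need the exponential bound for two layers, and prove it after the theorems. From now on, $\lambda<1$.

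**Lemma 4.** $\limsup\|\chi\|^2\le gr\hat r/(1-\lambda)$.

*Proof.* We use the cavity method [17], and write $\chi_{xy}$ for the Gibbs covariance of any two spins. Consider the systems obtained by deleting at most $\sqrt N$ nodes. Restoring the standard weight variance changes all their energies by $o(N)$, outside an exponentially unlikely event. So Proposition 3(i) holds uniformly for them. In particular, for some $\epsilon_N\to0$, overlap deviations above $\epsilon_N$ have probability at most $N^{-3}$.

Remove a visible node $i$, and mark the remaining system by a prime. Put $Y=\phi_i+\sum_bw_{bi}s_b$. For a remaining spin $\omega_x$,
$$\chi_{ix}=\frac{J_x}{(\langle\cosh Y\rangle')^2},\qquad J_x=\tfrac12\big\langle(\omega^1_x-\omega^2_x)\sinh(Y^1-Y^2)\big\rangle'.$$
Replacing $\sinh$ by its argument gives $J^0_x=\sum_bw_{bi}\chi'_{bx}$. Let $\kappa=\alpha g(1-\hat q)$, let $\Delta=R_{13}-R_{14}-R_{23}+R_{24}$, and define $\hat\Delta$ likewise.

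Given four replicas, $D_1=Y^1-Y^2$ and $D_2=Y^3-Y^4$ are centered Gaussians with covariance $c=(\alpha g+o(1))\hat\Delta$. With $e_k=\exp({\rm Var}\,D_k/2)$,
$$\mathbb E\prod_{k=1,2}(\sinh D_k-e^\kappa D_k)=e_1e_2(\sinh c-c)+(e_1-e^\kappa)(e_2-e^\kappa)c .$$
This is $o(1)\hat\Delta$ when all overlap deviations are below $\epsilon_N$. Let an overline denote the average over $x$ in either one of the layers. It follows that
$$\mathbb E\,\overline{(J_x-e^\kappa J_x^0)^2}\le o(1)\,\mathbb E\langle\Delta^2+\hat\Delta^2\rangle'+O(N^{-3}).$$

Now fix the disorder of the primed system. Outside an event of probability $N^{-2}$, overlap deviations above $\epsilon_N$ have Gibbs probability at most $1/N$. Then $X=\langle Y\rangle'$ is a centered Gaussian of variance $V+o(1)$. Computing two moments gives $\langle e^{\pm(Y-X)}\rangle'\to e^{\kappa/2}$ in probability.

So $m_i-\tanh X$ and $e^\kappa(\langle\cosh Y\rangle')^{-2}-{\rm sech}^2X$ are bounded and tend to zero in probability. Since $J^0_x$ is Gaussian, the latter difference times $J^0_x$ has second moment $o(1)\,\mathbb E(J_x^0)^2$. For $F={\rm sech}^4$, integration by parts gives
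$$\mathbb E[F(X)(J^0_x)^2]=\mathbb EF(X)\,\mathbb E(J^0_x)^2+\mathbb EF''(X)\,{\rm Cov}(X,J^0_x)^2 .$$
The last term is nonpositive, because $\mathbb EF(X)$ decreases with the variance of $X$. Altogether, $\mathbb E\chi_{ii}^2\to r$ and
$$\mathbb E\,\overline{\chi_{ix}^2}\le(r+o(1))\frac gN\sum_b\mathbb E\,\overline{\chi'^{\,2}_{bx}}+o(1)\,\mathbb E\langle\Delta^2+\hat\Delta^2\rangle'+O(N^{-2}).$$
The same argument applies to a hidden node, with $\hat r$ in place of $r$.

Let $\mathsf a/N$, $\mathsf b/N$ and $\hat{\mathsf b}/M$ be the means of $\mathbb E\chi_{xy}^2$ over hidden–visible, visible–visible and hidden–hidden pairs, diagonals included. Since $\mathbb E\langle\Delta^2\rangle=4\mathsf b/N$ and $\mathbb E\langle\hat\Delta^2\rangle=4\hat{\mathsf b}/M$, we obtain
$$\mathsf a\le gr\,\hat{\mathsf b}',\qquad \mathsf b\le r+\alpha gr\,\mathsf a',\qquad \hat{\mathsf b}\le\hat r+\alpha g\hat r\,\mathsf a',$$
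up to errors $o(1)(1+\mathsf a'+\mathsf b'+\hat{\mathsf b}')$. Take the maximum of each quantity over systems with a given number of deleted nodes. The linear part of the recursion has spectral radius $\sqrt\lambda<1$. Iterating $\lfloor\sqrt N\rfloor$ times from the trivial bound $O(N)$ bounds $\limsup\mathsf a$ by its fixed-point value $gr\hat r/(1-\lambda)$. ∎

The next lemma removes the dependence between the weights and a short string computed from them.

**Lemma 5.** *Let $\Pi$ be an $S$-bit function of the instance and the seed. Let $\mathcal F_0$ be generated by $\Pi$, the fields and the seed. Reveal all weights one at a time, at positions $e_1,e_2,\dots$. Suppose $e_t$ is $\mathcal F_{t-1}$-measurable, where $\mathcal F_t$ is generated by $\mathcal F_{t-1}$ and $w_{e_t}$. Then there is a matrix $W'$ with*
$$\mathbb E|W-W'|^2\le 2gS/N$$
*such that $w'_{e_t}$ is $\mathcal F_t$-measurable and, given $\mathcal F_t$, the entries of $W'$ at unrevealed positions are independent $\mathcal N(0,g/N)$.*

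*Proof.* Let $w'_{e_t}$ be the image of $w_{e_t}$ under the increasing map that sends its conditional law, given $\mathcal F_{t-1}$, to $\mathcal N(0,g/N)$. The independence claim follows by backward induction on $t$.

Talagrand's transportation inequality [18] bounds the conditional mean of $(w_{e_t}-w'_{e_t})^2$ by $2g/N$ times the relative entropy of that conditional law. For each fixed value of $\Pi$, the fields and the seed, the map $W\mapsto(w_{e_t})_t$ is a bijection preserving Gaussian measure. By the chain rule, the expected relative entropies sum to the entropy of $\Pi$ given the fields and the seed. This is at most $S\ln2$. ∎

For odd $\ell$ and node factors $d_x\in[0,1]$, define
$$T^\ell_{ai}(W,d)=\sum_{\gamma}\prod_{e\in\gamma}w_e\prod_{x\in\gamma}d_x ,$$
where $\gamma$ runs over self-avoiding paths of $\ell$ links from $a$ to $i$. This adapts the path expansion of Brennecke, Schertzer and Van Dam [6].

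Color each node independently and uniformly from $\{0,\dots,\ell\}$ [19]. Let $D_j$ be diagonal with entries $d_x\mathbf 1\{x\text{ has color }j\}$, on the hidden layer for even $j$ and on the visible layer for odd $j$. Then
$$T^\ell=(\ell+1)^{\ell+1}\,\mathbb E_{\rm colors}\,D_0WD_1W^{\rm T}D_2\cdots WD_\ell .\tag{5}$$
Changing one factor at a time gives
$$|T^\ell(W,d)-T^\ell(W',d')|\lesssim(1+\|W\|_{\rm op}+\|W'\|_{\rm op})^\ell\,\big(|W-W'|+|d-d'|\big).\tag{6}$$
Implicit constants may depend on $\ell,\alpha,g,v$. The operator norms of our Gaussian matrices are bounded outside an exponentially unlikely event, whose contribution to all expectations below is negligible.

Henceforth $d_i=1-m_i^2$, $d_a=1-\hat m_a^2$ and $T^\ell=T^\ell(W,d)$. Let $\bar d$ be computed from the magnetizations rounded to multiples of $1/N$, which take $O(N\ln N)$ bits.

**Lemma 6.** *For $\ell=2k+1$ and odd $\ell'$,*
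$$(T^\ell,T^{\ell'})\to\mathbf 1\{\ell=\ell'\}\,gr\hat r\lambda^k,\qquad(\chi,T^\ell)\to gr\hat r\lambda^k .$$

*Proof.* By Proposition 3(ii) and state evolution, the layer averages of $d_x^2$ tend to $r$ and $\hat r$. Summing over all hidden-to-visible paths of length $\ell$ therefore gives
$$\frac1M\Big(\frac gN\Big)^\ell\,\mathbb E\sum_\gamma\prod_{x\in\gamma}d_x^2\to gr\hat r\lambda^k .\tag{7}$$
Apply Lemma 5 to the rounded magnetizations. By Eq. (6), $\|T^\ell-T^\ell(W',\bar d)\|\to0$, with $W'$ independent of $\bar d$. Distinct paths with given endpoints are orthogonal monomials in $W'$, so the first claim follows from Eq. (7).

For the second claim, integration by parts gives
$$\mathbb E\Big[\chi_{ai}\prod_{x\in\gamma}d_x\prod_{e\in\gamma}w_e\Big]=\Big(\frac gN\Big)^\ell\,\mathbb E\Big[\Big(\prod_{e\in\gamma}\partial_{w_e}\Big)\Big(\chi_{ai}\prod_{x\in\gamma}d_x\Big)\Big].$$
The derivative is a fixed polynomial in the Gibbs moments of the $\ell+1$ spins on $\gamma$.

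These moments factorize up to $o(1)$ in mean square. Indeed, average $(\langle\prod_x\omega_x\rangle-\prod_x\langle\omega_x\rangle)^2$ over the choice of nodes in their layers. Up to $O(1/N)$, the result is the Gibbs average of three products of overlaps with coefficients $1,-2,1$. Its expectation tends to zero by Proposition 3(i).

We may therefore evaluate the polynomial at the product measure. Perturbing that measure by couplings $J_e$ along $\gamma$ gives an Ising chain. Its end-to-end covariance is the product of the link covariances divided by the product of the interior variances. This equals $\prod_eJ_e\,(\prod_xd_x+O(|J|))$. So the derivative is $\prod_xd_x^2$, and Eq. (7) applies again. ∎

Lemma 6 and Bessel's inequality give a lower bound on $\|\chi\|^2$ that matches Lemma 4. Hence
$$\|\chi\|^2\to\frac{gr\hat r}{1-\lambda},\qquad \mathcal E\big(T^1+T^3+\dots+T^{2k-1}\big)\to\lambda^k .\tag{8}$$

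We now show that the terms with $\ell\ge3$ cannot be estimated. As in the method of Borodin and Cook [8], we cut the computation into $K$ stages. Each stage receives the fields, the seed, and an arbitrary $S$-bit function of the instance and seed. It then reads at most $\delta MN$ weights adaptively and outputs some entries. Each entry is output in exactly one stage.

**Lemma 7.** *Suppose $\delta\to0$, $K\le\delta^{-O(1)}$ and $K(S+N\ln N)=o(N^2)$. Then the output satisfies $(A,T^\ell)=o(1)\|A\|$ for each odd $\ell\ge3$.*

*Proof.* Append the rounded magnetizations to the string of each stage. Pad the stage so that it reads exactly $L=\lfloor\delta MN\rfloor$ distinct weights, reveal the others in a fixed order, and apply Lemma 5. By Eq. (6),
$$\mathbb E|T^\ell-T^\ell(W',\bar d)|^2\lesssim(S+N\ln N)/N .$$
Different stages have disjoint outputs. By the Cauchy–Schwarz inequality, replacing $T^\ell$ by each stage's own $T^\ell(W',\bar d)$ changes $(A,T^\ell)$ by at most a constant times
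$$\|A\|\sqrt{K(S+N\ln N)}/N=o(1)\|A\|.$$

Fix a stage and an entry $(a,i)$, and abbreviate $T=T^\ell_{ai}(W',\bar d)$. Let $\mathcal F^+_t$ be $\mathcal F_t$ enlarged by row $a$ and column $i$ of $W'$, and let $X_t=\mathbb E[T\mid\mathcal F_t^+]$. Given $\mathcal F_t^+$, the unknown entries of $W'$ are still independent centered Gaussians. Since $\ell\ge3$, every path has a link outside this row and column. Hence $X_0=0$.

The increments of $X_t$ are $w'_{e_t}Y_t$. Here $Y_t=0$ if $e_t$ lies in row $a$ or column $i$, and otherwise $Y_t=\mathbb E[\partial_{e_t}T\mid\mathcal F^+_{t-1}]$. A link $e$ outside the row and column lies on $O(N^{\ell-3})$ paths, so $\mathbb E[(\partial_eT)^2\mid\bar d]\lesssim N^{-2}$. Gaussian hypercontractivity gives $\mathbb E(\partial_eT)^{2p}\lesssim N^{-2p}$ for each fixed integer $p$.

Each position is read once, so Jensen's inequality gives $\sum_t\mathbb EY_t^{2p}\lesssim N^{2-2p}$. The Burkholder and Hölder inequalities now yield
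$$\mathbb EX_L^{2p}\lesssim L^{p-1}N^{-p}\sum_{t\le L}\mathbb EY_t^{2p}\lesssim\delta^{p-1}N^{-p}.$$

The output of a stage is $\mathcal F_L$-measurable, so $T$ may be replaced by $X_L$ in the inner product. For each entry, the maximum of $X_L^2$ over the stages has mean $\lesssim(K\delta^{p-1})^{1/p}/N$. The remaining contribution to $(A,T^\ell)$ is therefore $\lesssim\|A\|(K\delta^{p-1})^{1/(2p)}$. This is $o(1)\|A\|$ when $p$ is large enough. ∎

*Proof of Theorem 1.* For a sequential algorithm, put $\vartheta=\tau^{1+\epsilon}S/N^2$ and $\delta=\tau^{-\epsilon}\sqrt\vartheta$. For large $N$ we have $1/N\le\delta\le\sqrt\vartheta$. Cut the run after every $\lfloor\delta MN\rfloor$ look-ups, and give each stage the memory at its start. Then $K=O(\tau/\delta)=O(\delta^{-1-1/\epsilon})$ and $KS/N^2=O(\sqrt\vartheta)$, so Lemma 7 applies.

For a distributed algorithm, divide each layer into $k$ nearly equal groups and use one stage for each pair of groups. Then $K=k^2$, $\delta=3/k$ and $S=B$. Lemma 7 applies if $k\to\infty$ slowly enough.

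Along a subsequence where $\|A\|\to\infty$ the bound on $\mathcal E$ is trivial, so assume $\|A\|$ is bounded. Let $U=T^3+\dots+T^{2k+1}$. By Lemmas 6 and 7, both $(\chi-A,U)$ and $\|U\|^2$ tend to $gr\hat r(\lambda+\dots+\lambda^k)$. By the Cauchy–Schwarz inequality, $\liminf\|\chi-A\|^2$ is at least this number. Letting $k\to\infty$ and using Eq. (8) gives the first bound in Eq. (3).

For the second bound, let each stage subtract the product of the rounded magnetizations from its entries. This turns an estimate of $C$ into an estimate of $\chi$, with the same error up to $O(1/N)$ per entry. ∎

*Proof of Theorem 2.* The matrix $Q=(w_{ai}^2-g/N)$ satisfies $\mathbb E\,{\rm tr}(QQ^{\rm T})^2=O(1/N)$, so $\|Q\|_{\rm op}\to0$ in $L^4$. Taylor expansion of Eq. (1) gives
$$
\begin{aligned}
u^n_{a\to i}&=w_{ai}\hat\mu^n_a-w_{ai}^2[1-(\hat\mu^n_a)^2]\mu^n_i+O(|w_{ai}|^3),\\
m^{n+1}_{i\to a}&=\mu^{n+1}_i-w_{ai}[1-(\mu^{n+1}_i)^2]\hat\mu^n_a+O(w_{ai}^2).
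\end{aligned}
$$
Insert these in the node sums and use the bound on $Q$. Induction on $n$ shows that $|\mu^n-m^n|+|\hat\mu^n-\hat m^n|=o(\sqrt N)$ in probability. Part (a) now follows from Proposition 3(ii) and Eqs. (6) and (8).

For (b), the matrix $\chi^{\rm HT}-T^1$ is, up to rounding, the output of a distributed algorithm with $B=O(N\ln N)$. By Lemma 7 and Eq. (8), it is asymptotically orthogonal to $\chi-T^1$. Put $\kappa=g(1-q)$, $X\sim\mathcal N(0,\hat V)$ and $Y=X+\kappa\tanh X+\sqrt\kappa\,z$. Equation (4), state evolution, Proposition 3(ii) and the bound on $Q$ give
$$\mathcal E(\chi^{\rm HT})\to\lambda+\frac{1-\lambda}{\hat r}\,\mathbb E\big(\mathbb E_z\,{\rm sech}^2Y-{\rm sech}^2X\big)^2,$$
$$\mathbb E|\hat m^{\rm HT}-\hat m|^2/M\to\mathbb E\big(\mathbb E_z\tanh Y-\tanh X\big)^2 .$$
The first integrand is nonzero at $X=0$. The second is nonzero for large $X$, since
$$\mathbb E_z\tanh Y-\tanh X=2(e^{4\kappa}-1-4\kappa)e^{-4X}+O(e^{-6X}).$$

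For (c), choose $k$ with $\lambda^k<\eta$ in Eq. (8). Replace $d$ by its estimate from Eq. (1), and replace the average in Eq. (5) by an average over $J$ independent colorings. The added error is arbitrarily small for large fixed $n$ and $J$. The result is a bounded sum of matrix products. Any $b$ of its columns can be computed together in $O(1)$ passes over $W$, using $O(bN)$ numbers of $O(\ln N)$ bits. ∎

It remains to prove Proposition 3. Put $\Lambda(V)=\mathbb E\ln2\cosh(V^{1/2}z)$ and
$$f_*=\Lambda(V)+\alpha\Lambda(\hat V)+\tfrac12\alpha g(1-q)(1-\hat q).$$
We first show that
$$\liminf N^{-1}\mathbb E\ln Z\ge f_* ,\tag{9}$$
by a comparison with one-species models in the spirit of Ref. [20].

Chen's theorem [13] concerns the SK model at inverse temperature $\beta$, with centered Gaussian fields of variance $V-\beta^2q>0$, where $q=\mathbb E\tanh^2(V^{1/2}z)$. If $\beta^2r\le1$, its limiting log-partition function per spin is $\Lambda(V)+\beta^2(1-q)^2/4$.

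Take such a model on each layer, independently, with $\beta^2=\sqrt\lambda/r$ and $\hat\beta^2=\sqrt\lambda/\hat r$. The field variances are positive, because the Gaussian Poincaré inequality gives $q\le Vr$ and $\hat q\le\hat V\hat r$. Up to a configuration-independent term and $o(N)$, the energy covariance of this pair of models exceeds that of the RBM by
$$\tfrac N2\big[\beta(R_{12}-q)-\sqrt\alpha\,\hat\beta(\hat R_{12}-\hat q)\big]^2\ge0 .$$
By Gaussian interpolation, $\mathbb E\ln Z$ is at least its value for the pair, minus $\frac N4[\beta(1-q)-\sqrt\alpha\hat\beta(1-\hat q)]^2+o(N)$. This is Eq. (9).

For upper bounds, let $\pi$ and $\hat\pi$ be nonzero finitely supported measures on $\{\xi\in\mathbb R^N:|\xi|^2\le4N\}$ and $\{\hat\xi\in\mathbb R^M:|\hat\xi|^2\le4M\}$. Define
$$\mathcal L(\xi,\hat\xi)=e^{\hat\xi^{\rm T}W\xi-g|\xi|^2|\hat\xi|^2/(2N)},\qquad \varphi(\theta)=\mathbb E\ln\sum_\xi\pi(\xi)\,e^{\sqrt\theta\,z\cdot\xi-\theta|\xi|^2/2},$$
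and define $\hat\varphi$ from $\hat\pi$ in the same way. The next proof combines Mourrat's contact-point argument [21] with the lowest Ghirlanda–Guerra identities [22].

**Lemma 8.** *Uniformly in $\pi$, $\hat\pi$ and $p\in[0,4]$,*
$$\mathbb E\ln\sum\pi\hat\pi\mathcal L\le\varphi(gpM/N)+\max_{0\le\theta\le4g+2}\big[\hat\varphi(\theta)+Mp\theta/2\big]+o(N).$$

*Proof.* Let
$$\mathcal H=\sqrt t\,\hat\xi^{\rm T}W\xi+\sqrt{(1-t)gpM/N}\;z\cdot\xi+\sqrt\theta\,\hat z\cdot\hat\xi,$$
$$U(t,\theta)=\frac1M\mathbb E\ln\sum\pi\hat\pi\,e^{\mathcal H-\mathbb E\mathcal H^2/2}+\frac{p\theta}2 .$$
Write $\nu=\mathbb E\langle\cdot\rangle$ for this system, and let $R,\hat R$ be the overlaps of $\xi,\hat\xi$. Let $c_2,c_1,c_0$ be the covariances under $\nu$ of $R_{12}$ with $\hat R_{12},\hat R_{13},\hat R_{34}$, respectively. Both $\nu(R_{12})$ and $\nu(\hat R_{12})$ lie in $[0,4]$. Integration by parts gives
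$$\partial_\theta U=\tfrac12\big(p-\nu(\hat R_{12})\big),\qquad \partial_tU=g\,\nu(R_{12})\,\partial_\theta U-\tfrac g2c_2 .$$

Fix a small $\epsilon>0$. Maximize $U-\epsilon t+\epsilon\ln\theta-P$ over $t\in[0,1]$ and $\theta>0$, where $P=(\theta+4gt-4g-1)_+^3$. At a maximum, $\partial_\theta U=\partial_\theta P-\epsilon/\theta$. Since $|\partial_\theta U|\le2$, this forces $\epsilon/2\le\theta\le4g+2$. If $t>0$, we also have $\partial_tU\ge\epsilon+4g\,\partial_\theta P$, and hence $c_2\le-2\epsilon/g$. We show that this is impossible for large $N$.

Put $b=\sqrt\theta$ and $\Omega=\hat z\cdot\hat\xi-b|\hat\xi|^2$. The random function $F(b)=M^{-1}\ln\sum\pi\hat\pi\,e^{\mathcal H-\mathbb E\mathcal H^2/2}+2b^2$ is convex. By maximality, $\mathbb EF$ lies below its tangent line plus $O_\epsilon((b'-b)^2)$ for $b'$ near $b$. This bounds $\mathbb EF''(b)$, and so the mean thermal variance of $\Omega$ is $O_\epsilon(M)$.

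Also, $\mathbb E|F-\mathbb EF|=O(N^{-1/2})$ by Gaussian concentration. Comparing difference quotients at step $N^{-1/4}$ gives $\mathbb E|F'(b)-\mathbb EF'(b)|=O_\epsilon(N^{-1/4})$. Thus $\nu(|\Omega-\nu(\Omega)|)=o(M)$.

For a function $f$ of $n$ replicas, integration by parts in $\hat z$ gives
$$\nu(f\,\Omega^1)=bM\,\nu\Big(f\cdot\Big[\sum_{l=2}^n\hat R_{1l}-n\hat R_{1,n+1}\Big]\Big).$$
Taking $f=1$, $R_{12}$ and $R_{23}$ yields $c_2=2c_1+o(1)$ and $2c_1=3c_0+o(1)$. Therefore
$$\frac{c_2}3+o(1)=c_2-2c_1+c_0=\frac1{MN}\sum_{a,i}\mathbb E\big(\langle\hat\xi_a\xi_i\rangle-\langle\hat\xi_a\rangle\langle\xi_i\rangle\big)^2\ge0 .$$
So the maximum is at $t=0$ for large $N$. Compare it with the value at $(t,\theta)=(1,\epsilon)$, and let $\epsilon\to0$. ∎

The next lemma excludes atypical overlaps by planting [23].

**Lemma 9.** *Let $x,\hat x$ be deterministic fields whose empirical laws converge, with second moments, to $\mathcal N(0,V)$ and $\mathcal N(0,\hat V)$. Let $\pi_0$ be the product probability measure on $\omega=(\sigma,s)$ with these fields. Put $\xi=\sigma-\tanh x$ and $\hat\xi=s-\tanh\hat x$. For two configurations put $\rho=\xi\cdot\xi'/N$ and $\hat\rho=\hat\xi\cdot\hat\xi'/M$. For each $\epsilon>0$ there is $c>0$ such that, with probability tending to one, every subprobability measure $\mathsf G\le e^{cN}\pi_0\mathcal L$ satisfies $\mathsf G^{\otimes2}(\rho^2+\hat\rho^2\ge\epsilon^2)\le e^{-cN}$.*

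*Proof.* Partition the real line into finitely many intervals. This divides each layer into classes according to the field. Give each class a representative field, whose $\tanh$ is the Gaussian conditional mean of $\tanh$ on its interval. Call $\omega$ typical if each class magnetization is within $\delta$ of this mean. By Hoeffding's inequality, atypical configurations have exponentially small $\pi_0$-measure.

Let $Y(\omega)$ be the sum of $\pi_0\mathcal L$ over typical $\omega'$ with $\rho^2+\hat\rho^2\ge\epsilon^2$. The quantity to be bounded is at most $e^{2cN}$ times
$$2\sum_{\rm atypical}\pi_0\mathcal L+\sum_{\rm typical}\pi_0\mathcal L\,\min(1,Y).$$
The factor $\mathcal L(\omega)$ has mean one. Tilting by it shifts $W$ by $g\hat\xi\xi^{\rm T}/N$, which multiplies each term of $Y$ by $e^{gM\rho\hat\rho}$. Call the resulting sum $\tilde Y$. By Gaussian concentration and Markov's inequality, it suffices to prove $\mathbb E\ln\tilde Y(\omega)\le-c'N$ for some $c'>0$, uniformly over typical $\omega$.

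Below, $\eta$ denotes errors that become arbitrarily small on taking a fine partition, then a small $\delta$, then a large $N$. Replacing all fields by their representatives changes $N^{-1}\mathbb E\ln\tilde Y$, $\rho$ and $\hat\rho$ by at most $\eta$.

Split $\tilde Y$ according to the joint empirical law of the two configurations in each class. There are polynomially many parts, so by concentration it suffices to bound each one. Each part is a sum over a product of a visible set and a hidden set, with fixed $\rho,\hat\rho$. Let $\pi,\hat\pi$ be the two factors of $\pi_0$ restricted to these sets. We claim that, for bounded $\theta$,
$$\frac{\varphi(\theta)}N\le-\frac{\rho_+\theta}2-\frac{\rho_+^2+2\rho_-^2}{4r}+\eta,\tag{10}$$
and likewise for the hidden layer. Here $\rho_\pm=\max(\pm\rho,0)$.

To prove this, define
$$\Gamma(\theta,b)=\inf_y\{\mathbb E\ln2\cosh(y+\sqrt\theta z)-yb\}.$$
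This function is continuous on $[0,\infty)\times[-1,1]$. It bounds, per spin, the mean log-partition function of a group of spins with magnetization $b$ in the field $\sqrt\theta z$. For $|b|<1$, let $k(y)=\mathbb E\,{\rm sech}^2(y+\sqrt\theta z)$. At the minimizer, the heat equation gives $\partial_\theta\Gamma=k/2$ and $\partial_\theta^2\Gamma=k(\ln k)''/4$. The latter is nonpositive, because $k$ is a convolution of log-concave functions.

Apply this bound in each class, separately to the sites with $\sigma_i=1$ and with $\sigma_i=-1$. The result is continuous in the empirical laws. So, at a cost $\eta$, we may suppose that in a class with field $x$ both spins have mean exactly $m=\tanh x$. Let $D=1-m^2$, and let $\gamma$ be their covariance, so that $\rho$ is the site average of $\gamma$. The class contributes at most
$$f(\theta)=\mathbb E_\sigma\Gamma(\theta,b_\sigma)-\Gamma(0,m)-\theta D/2,\qquad b_\sigma=m+\gamma(\sigma-m)/D,$$
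per site to $\varphi$. The function $f$ is concave, and $f'(0)=(m^2-\mathbb Eb_\sigma^2)/2\le0$. Thus $f(\theta)\le f(0)=-I(\gamma)$, where $I$ is the mutual information of the two spins.

Direct differentiation gives $I(0)=I'(0)=0$ and
$$4I''(\gamma)=\frac1{(1+m)^2+\gamma}+\frac1{(1-m)^2+\gamma}+\frac2{D-\gamma}.$$
So $I''$ is convex, $I''(0)=D^{-2}$ and $I'''(0)\le0$. Hence $I(\gamma)\ge\gamma_-^2/(2D^2)$. The site average of $D^2$ is within $\eta$ of $r$. The Cauchy–Schwarz inequality now proves Eq. (10) for $\rho\le0$.

For $\rho>0$, let $X_t=x+t\sigma+\mathsf B_t$, where $\sigma$ is a spin of mean $m$ and $\mathsf B$ is an independent Brownian motion. The posterior mean of $\sigma$ is $\tanh X_t$. Put $\psi_x(t)=\mathbb E\tanh^2X_t-m^2$, which increases from $0$ to $D$. Itô's formula gives
$$\psi_x'(t)=\mathbb E\,{\rm sech}^4X_t,\qquad \frac{d}{dt}\mathbb E\ln2\cosh X_t=\frac{1+m^2+\psi_x(t)}2 .$$

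If $0<\gamma<D$, choose $t_*$ with $\psi_x(t_*)=\gamma$. Then $\mathbb E[\tanh X_{t_*}\mid\sigma]=b_\sigma$, so the minimizer in $\Gamma(t_*,b_\sigma)$ is $x+t_*\sigma$. It follows that $f'(t_*)=-\gamma/2$ and $f(t_*)=\frac12\int_0^{t_*}\psi_x-\gamma t_*$. By concavity, for all $\theta,t\ge0$,
$$f(\theta)+\frac{\gamma\theta}2\le\frac12\int_0^{t_*}(\psi_x-\gamma)\le\frac12\int_0^t(\psi_x-\gamma).\tag{11}$$
The inequality between the outer terms extends to $\gamma=D$ by continuity. It also holds for $\gamma\le0$, where the left side is nonpositive and the right side is nonnegative.

Next we use an argument of Chen [13]. Given $x$, the law of $X_t$ is $\mathcal N(x,t)$ tilted by $\cosh$. Since $\cosh$ increases and ${\rm sech}^4$ decreases with the absolute value, $\psi'_x(t)\le\mathbb E\,{\rm sech}^4(x+\sqrt tz)$. Averaging over $x\sim\mathcal N(0,V)$ gives $\mathbb E\psi_x(t)\le rt$. Averaging Eq. (11) over sites with $t=\rho/r$ then proves Eq. (10).

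Finally, apply Lemma 8 with $p=\hat\rho_+$. Up to $\eta$, the expected logarithm of each part of $\tilde Y$, divided by $N$, is at most
$$\alpha g\rho\hat\rho-\frac{\alpha g}2\rho_+\hat\rho_+-\frac{\rho_+^2+2\rho_-^2}{4r}-\alpha\frac{\hat\rho_+^2+2\hat\rho_-^2}{4\hat r}\le-(1-\sqrt\lambda)\Big(\frac{\rho^2}{4r}+\frac{\alpha\hat\rho^2}{4\hat r}\Big).$$
Here we used $2\alpha g\,ab\le\sqrt\lambda\,(a^2/r+\alpha b^2/\hat r)$. The right side is bounded away from zero, independently of the partition, which completes the proof. ∎

*Proof of Proposition 3.* List the iterates as $m^0,\hat m^0,m^1,\hat m^1,\dots$. For the first $j$ of them, impose the constraints $|\sigma\cdot m^k/N-q_k|\le\delta$ and $|s\cdot\hat m^k/M-\hat q_k|\le\delta$. Call the resulting set of configurations $\mathcal B_j(\delta)$. We prove by induction on $j$ that, for every $\delta>0$, its complement has exponentially small Gibbs weight. This and all similar estimates below hold with probability tending to one. The case $j=0$ is trivial.

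Condition on the fields and on the products of $W$ or $W^{\rm T}$ with the first $j$ vectors. This determines the next vector. Let $P,\hat P$ project onto the spans of the visible and hidden vectors among the first $j$. Gaussian conditioning [11,12] gives
$$W=WP+\hat PW-\hat PWP+\hat P^\perp\tilde WP^\perp,$$
where the first three terms are known and $\tilde W$ is an independent copy of $W$.

The limiting Gram matrix of the $m^k$ is $(q_{\min(k,l)})+{\rm diag}(q-q_k)$, which is positive definite. So there are deterministic coefficients for which $\zeta=\sum a_km^k$ lies in the range of $P$ and satisfies $\zeta\cdot m^k/N\to q_k$ for each constrained $k$. Up to $o(\sqrt N)$, this vector is the projection of every later visible iterate. Hence $p_0=\lim|\zeta|^2/N\le q$. Define $\hat\zeta=\sum\hat a_k\hat m^k$ and $\hat p_0\le\hat q$ likewise.

On $\mathcal B_j(\delta)$ we have $|P\sigma-\zeta|=O(\delta\sqrt N)$ and $|\sigma-\zeta|^2=N(1-p_0+O(\delta))$, and similarly for $s$. The constants may depend on $j$. Put
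$$y=\phi+\sum\hat a_k(x^{k+1}-\phi),\qquad \hat y=h+\sum a_k(\hat x^k-h).$$
Their limiting laws are centered Gaussian, with variances $v+\alpha g\hat p_0$ and $v+gp_0$. By Eq. (4), $\phi+W^{\rm T}\hat\zeta=y+e$ and $h+W\zeta=\hat y+\hat e$. Here $e=\alpha g(1-\hat q)\sum\hat a_km^k$ lies in the range of $P$, and $\hat e$ lies in the range of $\hat P$. Substitution shows that, on $\mathcal B_j(\delta)$,
$$-E=y\cdot\sigma+\hat y\cdot s+(s-\hat\zeta)^{\rm T}\tilde W(\sigma-\zeta)+O(\delta N).\tag{12}$$
The constant absorbed in the error is $\zeta\cdot e-\hat\zeta\cdot(\hat y-h)$. It is $o(N)$, because state evolution and integration by parts give $\hat m^k\cdot(\hat x^l-h)=\alpha g(1-\hat q)\,m^k\cdot m^l+o(N)$.

Suppose the next vector is $m^l$; the hidden case follows by exchanging the layers. Add $t\,m^l\cdot\sigma$ to $-E$. Apply Lemma 8 on $\mathcal B_j(\delta)$ with $\xi=\sigma-\zeta$, $\hat\xi=s-\hat\zeta$, weights $\pi=e^{(y+tm^l)\cdot\sigma}$ and $\hat\pi=e^{\hat y\cdot s}$, and $p=\hat q-\hat p_0$.

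The field $y+\sqrt{\alpha gp}\,z$ has variance $V$. For $l\ge1$ its covariance with $x^l$ is $v+\alpha g\hat q_{l-1}$, so the mean of its $\tanh$ times $m^l$ is $q_l$. For $l=0$ this mean is $0=q_0$. Substitute the values of $|\xi|^2$ and $|\hat\xi|^2$, and then drop the constraints. This gives
$$\varphi(gpM/N)/N\le\Lambda(V)+tq_l+t^2/2-\alpha gp(1-p_0)/2+O(\delta),$$
$$\hat\varphi(\theta)/M+p\theta/2\le\Lambda(v+gp_0+\theta)-(1-\hat q)\theta/2+O(\delta).$$
The function $\Lambda$ is concave with $\Lambda'(\hat V)=(1-\hat q)/2$, so the second bound is largest at $\theta=g(q-p_0)$. Restoring the term $\alpha g(1-p_0)(1-\hat p_0)/2$ subtracted in $\mathcal L$, and using concentration, we find
$$\frac1N\ln\sum_{\mathcal B_j(\delta)}e^{-E+t\,m^l\cdot\sigma}\le f_*+tq_l+\frac{t^2}2+O(\delta).$$
Take $t=\pm\eta$ and use Eq. (9). The part of $\mathcal B_j(\delta)$ where $|\sigma\cdot m^l/N-q_l|>\eta$ has Gibbs weight at most $2e^{-N(\eta^2/2-O(\delta))}$. Choosing $\delta\ll\eta^2$ completes the induction.

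For (i), let $x,\hat x$ consist of the Gaussian quantiles for variances $V,\hat V$, ordered like $y,\hat y$. The constant $c$ of Lemma 9 does not depend on this ordering, and so does not depend on $j$ or $\delta$. Take $j=2n+2$. State evolution and $q_n\to q$, $\hat q_n\to\hat q$ show that
$$|y-x|/\sqrt N,\qquad |x^{n+1}-y|/\sqrt N,\qquad |m^{n+1}-\zeta|/\sqrt N$$
are arbitrarily small for large $n$. Hence so is $|\zeta-\tanh x|/\sqrt N$, and the same holds for the hidden layer.

Choose $n$ large and then $\delta$ small. By Eqs. (9) and (12), the Gibbs measure restricted to $\mathcal B_j(\delta)$ is at most $e^{cN}\pi_0\mathcal L$, with $\mathcal L$ built from $\tilde W$. Indeed, the normalizations of $\pi_0$ and $\mathcal L$ together contribute $Nf_*$ to the exponent, up to an arbitrarily small multiple of $N$. On the same set, $R_{12}-q-\rho$ and $\hat R_{12}-\hat q-\hat\rho$ are arbitrarily small.

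Lemma 9 now shows that the Gibbs probability in (i) is exponentially small, with probability tending to one. Its logarithm is an $O(\sqrt N)$-Lipschitz function of the standardized disorder. Gaussian concentration therefore makes the exceptional probability exponentially small too, proving (i).

Finally, (i) gives $|m|^2/N\to q$, and the induction gives $m\cdot m^n/N\to q_n$. Together with their hidden counterparts, these prove (ii). ∎

In conclusion, for large Gaussian RBMs with $\lambda<1$, the stability parameter has a second meaning. It is the fraction of the squared connected correlation that cannot be recovered in quadratic time with subquadratic memory, or with a subquadratic broadcast. Within these resources, changing the read-out improves the estimate of Ref. [3] to this limit, and no other method improves it further at leading order. For the full correlation $C$ we have proved the lower bound only. Removing the memory restriction would, by Theorem 2(c), require a superquadratic lower bound for matrix multiplication. Trained weights and the region $\lambda\ge1$ are not covered by these results.

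---

[1] G. E. Hinton and R. R. Salakhutdinov, Science **313**, 504 (2006).

[2] G. E. Hinton, Neural Comput. **14**, 1771 (2002).

[3] H. Huang and T. Toyoizumi, Phys. Rev. E **91**, 050101(R) (2015), arXiv:1502.00186.

[4] M. Gabrié, E. W. Tramel, and F. Krzakala, Adv. Neural Inf. Process. Syst. **28** (2015).

[5] H. J. Kappen and F. B. Rodríguez, Neural Comput. **10**, 1137 (1998); M. Welling and Y. W. Teh, Artif. Intell. **143**, 19 (2003).

[6] C. Brennecke, A. Schertzer, and C. Van Dam, arXiv:2404.19122; see also A. Hanen, arXiv:math/0703790.

[7] A. El Alaoui and J. Gaitonde, arXiv:2212.02445; C. Brennecke, A. Schertzer, C. Xu, and H.-T. Yau, arXiv:2212.14476; H. Du, B. Huang, S. Mohanty, and A. Rajaraman, arXiv:2610.17717.

[8] A. Borodin and S. Cook, SIAM J. Comput. **11**, 287 (1982).

[9] K. Abrahamson, J. Comput. Syst. Sci. **43**, 269 (1991); P. Beame, N. Kornerup, and M. Whitmeyer, arXiv:2401.05321.

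[10] M. Celentano, A. Montanari, and Y. Wu, *The estimation error of general first order methods*, Proc. COLT (2020).

[11] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); *A Morita type proof of the replica-symmetric formula for SK* (2018).

[12] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011); R. Berthier, A. Montanari, and P.-M. Nguyen, arXiv:1708.03950, Theorem 1 and Corollary 2.

[13] W.-K. Chen, arXiv:2103.04802, Theorem 1.

[14] P. Lopatto, arXiv:2604.11921; S. Kusuoka and S. Nakajima, arXiv:2608.23413.

[15] W.-K. Chen and S. Tang, arXiv:2011.00495.

[16] H.-B. Chen, V. Issa, and J.-C. Mourrat, arXiv:2606.16636; J. Boursier and J.-C. Mourrat, arXiv:2610.18350.

[17] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, Berlin, 2011).

[18] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[19] N. Alon, R. Yuster, and U. Zwick, J. ACM **42**, 844 (1995).

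[20] E. Bates and Y. Sohn, *Balanced multi-species spin glasses* (2025).

[21] J.-C. Mourrat, Probab. Math. Phys. **2**, 281 (2021).

[22] S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998); for a similar use, see S. Chatterjee, Commun. Math. Phys. **337**, 93 (2015).

[23] D. Achlioptas and A. Coja-Oghlan, Proc. FOCS, 793 (2008); A. El Alaoui, F. Krzakala, and M. I. Jordan, Ann. Statist. **48**, 863 (2020).
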